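# Which Penalty Function? A Characterization for Random Binary Quadratic Programs with Few Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many separable penalty terms turn a binary problem into a continuous one with the same global minimizers. We ask which of them remain effective when the penalized problems are solved only locally, one after the other. The objective is a Gaussian quadratic form in $n$ variables. There may be up to $\eta n$ linear inequalities, arbitrary except that the centre of the cube satisfies them.

From the Parisi equation we obtain a family of penalty functions $V(t,\cdot)$ with the following property. For every $\delta>0$, small $\eta$ and a suitable schedule independent of $n$, with high probability every descending sequence of local minimizers started at the centre ends at a nearly binary point within $\delta n$ of the unconstrained optimal value.

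Conversely, a family of even, twice differentiable penalty functions, regular at the end points, has this property only if it approaches every $V(t,\cdot)$. In the converse, the constraints and the local minimizers are chosen in the worst case, and descent holds up to an arbitrarily small tolerance. Concave penalties, entropic annealing and multiples of one fixed function are all excluded. Both results use the recent proof of full replica symmetry breaking for the Sherrington–Kirkpatrick model.

**Keywords** binary quadratic programming, penalty functions, local minimization, Parisi equation.

## 1 Introduction

A binary problem can be made continuous by relaxing its variables to an interval and penalizing fractional values. Raghavachari [19] did this for linear problems, Giannessi and Niccolucci [8] for nonlinear ones, and Rinaldi [20] introduced further concave terms. Lucidi and Rinaldi [15] proved exactness for a general class of terms $\varphi(x,\varepsilon)$, whose shape may change with the parameter.

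Exactness concerns global minimizers, and so does not distinguish among these terms. In practice one often computes a local minimizer, changes the parameter and starts again from that point (see e.g. [12, 17]). The choice of the term then matters. Here we determine the right choice for the standard random model of binary quadratic programming, the Sherrington–Kirkpatrick model, with a small proportion of worst-case linear constraints. One family of separable terms succeeds whichever local minimizers are returned, and every regular even family with this property must approach each of its members.

Specially designed algorithms are known to solve the unconstrained model approximately. The first was Montanari's message passing algorithm [16] (see also [7, 11]). Subag [21] introduced Hessian descent for spherical models, and Jekel, Sandhu and Shi [13] carried it to the cube. The structural hypothesis used in [7, 13, 16] was recently proved by Lopatto [14] and, at zero temperature, by H.-B. Chen [4]. Our results depend on the preprint [4].

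The closest work is [13]. Its potential, taken from the generalized TAP free energy [5, 6], is also the main part of our penalty. In [13] the steps are prescribed, and the proof follows the distribution of the coordinates that they produce. We prescribe no steps, and recover this distribution from the objective value alone. We know of no earlier result showing that the potential is necessary.

In Section 2 we give general conditions under which local minimizers remain nearly global as the parameter changes. In Section 3 we define the penalty and verify these conditions. In Section 4 we prove the converse and apply it to the classical terms.

## 2 A General Tracking Result for Penalized Problems

For $t\in[0,\bar t]$, with $\bar t\le1$, consider the problem

$$\min_{x\in X}\ F(x,t)=f(x)+\varphi(x,t), \tag{1}$$

where $X\subset R^n$ and $\varphi$ is continuously differentiable in $t$. Given a continuously differentiable function $P$, we set

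$$\Delta(x,t)=F(x,t)/n+P(t).$$

Partial derivatives are denoted by subscripts.

**Theorem 1** *Let $x^0\in X$ and $C,\rho,h>0$. We assume that*

*a) $\Delta(x^0,0)=0$, and $\Delta\ge-\rho$ on $X\times[0,\bar t]$;*

*b) the derivative $\Delta_t$ satisfies the following:*

*(i) $|\Delta_t(x,t)-\Delta_t(x,s)|\le\rho$ whenever $|t-s|\le h$;*

*(ii) if $(x,t)=(x^0,0)$, or if $x$ is a local minimizer of (1), then*

$$\Delta_t(x,t)\le C[\Delta(x,t)+\rho]+\rho .$$

*Let $0=t_0<\dots<t_K=\bar t$ have steps at most $h$. For $k\ge1$ let $x^k$ be a local minimizer of (1) at $t_k$, and suppose that $\sum_k[F(x^k,t_k)-F(x^{k-1},t_k)]_+\le\rho n$. Then, for all $k$,*

$$\frac1n\Big[F(x^k,t_k)-\inf_XF(\cdot,t_k)\Big]\le\Delta(x^k,t_k)+\rho\le4\rho e^C. \tag{2}$$

**Proof.** The first inequality follows from a). Put $E_k=\Delta(x^k,t_k)+\rho\ge0$, and let $na_k$ be the $k$-th term of the sum. By b),

$$E_{k+1}\le\Delta(x^k,t_{k+1})+\rho+a_{k+1}\le E_k+(t_{k+1}-t_k)(CE_k+2\rho)+a_{k+1}.$$

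Since $E_0=\rho$, iteration gives $E_k\le e^C(\rho+2\rho+\rho)$. □

## 3 A Penalty Function for Random Binary Quadratic Problems

We consider the problem

$$\min\ f(x)=-\tfrac12x^TAx,\qquad x\in T,\qquad x\in\{-1,1\}^n. \tag{3}$$

The matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent $N(0,1/n)$. Let $f^\star$ be the optimal value for $T=R^n$. We write $\langle a_i\rangle=\frac1n\sum_ia_i$, and "w.h.p." for "with probability tending to one as $n\to\infty$". We always work on the event $\|A\|\le3$, which holds w.h.p.

A *penalty function* is an even function $v\in C[-1,1]\cap C^2(-1,1)$ such that $v''(m)$ has a limit in $(-\infty,+\infty]$ as $|m|\to1$. Given penalty functions $v_1,\dots,v_K$, we replace (3) by the problems

$$\min\ F_k(x)=f(x)+\sum_{i=1}^nv_k(x_i),\qquad x\in T\cap[-1,1]^n. \tag{4}$$

We use the following terms.

- An *$\eta$-polyhedron* is a set $T\ni0$ defined by at most $\eta n$ linear inequalities, which may depend on $A$.
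- An *$\eta$-run* is a sequence $x^0=0,x^1,\dots,x^K$ in which each $x^k$, $k\ge1$, is a local minimizer of (4), and $\sum_k[F_k(x^k)-F_k(x^{k-1})]_+\le\eta n$.
- A *$\delta$-solution* is a point $x\in[-1,1]^n$ with $\|x\|^2\ge(1-\delta)n$ and $f(x)\le f^\star+\delta n$.

Rounding a $\delta$-solution to a nearest vertex moves it by at most $\sqrt{\delta n}$ and changes $f$ by at most $3\sqrt\delta\,n$.

A set $\mathcal V$ of penalty functions is *reliable* if for every $\delta>0$ there are $\eta>0$ and $v_1,\dots,v_K\in\mathcal V$, independent of $n$, such that w.h.p. every $\eta$-run on every $\eta$-polyhedron ends at a $\delta$-solution.

Our penalty comes from the Parisi equation and its diffusion, driven by a Brownian motion $B$:

$$\Phi_t+\tfrac12\big(\Phi_{yy}+\gamma(t)\Phi_y^2\big)=0,\qquad\Phi(1,y)=|y|, \tag{5}$$

$$dY_t=\gamma(t)\Phi_y(t,Y_t)\,dt+dB_t,\qquad Y_0=0,\qquad M_t=\Phi_y(t,Y_t).$$

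Here $\gamma$ minimizes $\Phi(0,0)-\frac12\int_0^1r\gamma(r)\,dr$ among nonnegative, nondecreasing, integrable functions. Let $P^\star$ be the minimum. We use three known facts.

- **(K1)** $f^\star/n\to-P^\star$ in probability [2].
- **(K2)** $\Phi$ is continuous and even in $y$. For $\bar t<1$, its $y$-derivatives of positive order are bounded and continuous on $[0,\bar t]\times R$. For $t<1$ we have $\Phi_{yy}>0$, $\Phi_y(t,\pm\infty)=\pm1$, and $\Phi_{yyy}\le0$ when $y>0$. For $0<t<1$, $Y_t$ has a positive density [4, Lemmas 3.1, 3.3, 3.4].
- **(K3)** $\gamma$ is continuous and strictly increasing on $[0,1)$, $\gamma(0)=0$, and $\mathbb EM_t^2=t$ for all $t<1$ [4, Theorem 1.3, Proposition 3.2].

Itô's formula gives $dM_t=\Phi_{yy}\,dB_t$ and $d\Phi_{yy}(t,Y_t)=-\gamma\Phi_{yy}^2\,dt+\Phi_{yyy}\,dB_t$. Hence, by (K3),

$$\mathbb E\Phi_{yy}(t,Y_t)^2=1,\qquad\chi(t):=\mathbb E\Phi_{yy}(t,Y_t)=1-\int_0^t\gamma>0. \tag{6}$$

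For $|m|\le1$ we define

$$V(t,m)=\Lambda(t,m)+\tfrac12\chi(t)m^2,\qquad\Lambda(t,m)=\sup_y\,[my-\Phi(t,y)]. \tag{7}$$

Since $\Phi$ decreases in $t$ and is 1-Lipschitz in $y$, we have $-\Phi(t,0)\le\Lambda(t,\cdot)\le0$. Also $\Phi(t,0)\to0$ as $t\to1$.

Put $\sigma(t,m)=\Phi_{yy}(t,y)$ for $m=\Phi_y(t,y)$, and $\sigma(t,\pm1)=0$. We have $(\sigma^2)_m=2\Phi_{yyy}$, and $\Phi_{yy}$ vanishes at infinity. So $\sigma^2$ is continuous on $[0,\bar t]\times[-1,1]$ and uniformly Lipschitz in $m$. From (5) and (6),

$$\Lambda_t=\tfrac12(\sigma+\gamma m^2),\qquad V_t=\tfrac12\sigma,\qquad V_{mm}=\chi+1/\sigma. \tag{8}$$

The first two identities extend to $m=\pm1$. In particular, $V(t,\cdot)$ is a penalty function for $t<1$.

The slope $\Lambda_m$ tends to $\pm\infty$ as $m\to\pm1$, but slowly. Indeed, start $Y$ from $y\ge1$ at time $t$. Its total drift is at most 1, and $\Phi_y$ is a bounded martingale along it. Thus $1-\Phi_y(t,y)\le2\,\mathbb P(Y_1\le0)\le2e^{-(y-1)^2/2}$, which gives

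$$|\Lambda_m(t,m)|\le1+\sqrt{2\log\frac2{1-|m|}}. \tag{9}$$

**Theorem 2** *For every $\delta>0$ there are $\bar t<1$ and $\eta>0$ such that the following holds w.h.p. Let $T$ be any $\eta$-polyhedron, let $0=t_0<\dots<t_K=\bar t$ have steps at most $\eta$, and let $v_k=V(t_k,\cdot)$. Then, in every $\eta$-run, each $x^k$ is within $\delta n$ of the optimal value of (4), and $x^K$ is a $\delta$-solution. In particular, $\{V(t,\cdot):0<t<1\}$ is reliable.*

We shall apply Theorem 1 with

$$\varphi(x,t)=\sum_iV(t,x_i),\qquad P(t)=\Phi(0,0)-\tfrac12\int_0^t\chi .$$

By (8) and integration by parts,

$$\Delta_t(x,t)=\tfrac12\big[\langle\sigma(t,x_i)\rangle-\chi(t)\big],\qquad P(t)+\tfrac12t\chi(t)=\Phi(0,0)-\tfrac12\int_0^tr\gamma(r)\,dr. \tag{10}$$

Three lemmas are needed. The first is a form of Guerra's bound [9], proved with cascades as in [1].

**Lemma 1** *Let $W\in C[-1,1]$ and $q\in[0,1]$, and let $\zeta\ge0$ be continuous and nondecreasing on $[0,q]$. Let $\Psi\in C^{1,2}([0,q]\times R)$ have bounded $\Psi_y$ and satisfy*

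$$\Psi_r+\tfrac12(\Psi_{yy}+\zeta\Psi_y^2)\le0,\qquad\Psi(q,y)\ge\max_{|m|\le1}[my-W(m)].$$

*Then*

$$\mathbb E\max_{x\in[-1,1]^n,\ \|x\|^2=nq}\big[-f(x)/n-\langle W(x_i)\rangle\big]\le\Psi(0,0)-\tfrac12\int_0^qr\zeta(r)\,dr .$$

**Proof.** The case $q=0$ is immediate. Changing $\zeta$ uniformly by $\theta$ is compensated by adding $\theta\|\Psi_y\|_\infty^2(q-r)/2$ to $\Psi$. We may therefore take $\zeta=\zeta_l$ on $[q_{l-1},q_l)$, where $0=q_0<\dots<q_p=q$ and $0<\zeta_1<\dots<\zeta_p$. We also add independent $N(0,2/n)$ diagonal entries to $A$. This can only increase the expected maximum, and gives $f$ the covariance $(x^Tx')^2/2n$.

Take a tree of depth $p$. The children of each node at depth $l-1$ carry the points of an independent Poisson process of intensity $\zeta_le^{-\zeta_lu}du$. Let $u_\alpha$ be the sum of these points along the path to a leaf $\alpha$. For one such process $(u_j)$ with i.i.d. marks $\xi_j$, the variable $\max_j(u_j+\xi_j)$ has the law of $\max_ju_j+\zeta_l^{-1}\log\mathbb Ee^{\zeta_l\xi}$. Applying this from the leaves to the root gives

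$$\mathbb E\max_\alpha(u_\alpha+\xi_\alpha)=\mathbb E\max_\alpha u_\alpha+\xi^{(0)},\qquad\xi^{(l-1)}=\zeta_l^{-1}\log\mathbb E_l\,e^{\zeta_l\xi^{(l)}}. \tag{11}$$

Here $\xi_\alpha=\xi^{(p)}$ is a Lipschitz function of independent Gaussian marks along the path, and $\mathbb E_l$ integrates the mark at depth $l$. The expectations are finite because the $\zeta_l$ increase strictly.

Let $q_{\alpha\beta}=q_l$ if the last common node of $\alpha$ and $\beta$ has depth $l$. By summing marks, construct $w_\alpha\in R$ with covariance $nq_{\alpha\beta}^2/2$, and $z_\alpha\in R^n$ with covariance $q_{\alpha\beta}I$. On $\|x\|^2=nq$, the processes $-f(x)+w_\alpha$ and $z_\alpha^Tx$ have equal variances. The covariance of the first exceeds that of the second by $\frac n2(x^Tx'/n-q_{\alpha\beta})^2$. Slepian's inequality, applied conditionally on $u$, yields

$$\mathbb E\max_x\Big[-f(x)-\sum_iW(x_i)\Big]+\mathbb E\max_\alpha(u_\alpha+w_\alpha)\le\mathbb E\max_\alpha\Big[u_\alpha+\sum_i\Psi(q,z_{\alpha,i})\Big].$$

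Apply (11) to both sides. On the left, $\xi^{(0)}=\frac n2\int_0^qr\zeta$. On the right, $\xi^{(0)}\le n\Psi(0,0)$, because $\exp(\zeta_l\Psi(r,B_r))$ is a supermartingale on $[q_{l-1},q_l]$. □

The next lemma shows that a small value of $\Delta$ fixes the distribution of the coordinates. No constraint is placed on $\|x\|$, and this is what allows the penalty to be separable.

**Lemma 2** *Fix $\bar t<1$, and let $\psi(t,m)$ be $\sigma(t,m)^2$ or a power of $m$. There is a constant $C$ such that, for every $\rho>0$, w.h.p. all $t\in[0,\bar t]$ and $x\in[-1,1]^n$ satisfy*

$$\big(\langle\psi(t,x_i)\rangle-\mathbb E\psi(t,M_t)\big)^2\le C[\Delta(x,t)+\rho].$$

**Proof.** For $r<0$ set $\gamma(r)=0$, $\chi(r)=1$ and $\Phi(r,y)=\mathbb E\Phi(0,y+B_{-r})$. Equation (5) and the properties of $\Phi$ persist. We first show that $\Xi(\tau)=\Phi(\tau,0)+\frac12\int_0^\tau\chi$ satisfies, for some $c>0$,

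$$\Xi(\tau)\le\Xi(0)-c\tau^2,\qquad-1\le\tau\le\bar t. \tag{12}$$

On $y>0$ the function $u=-\Phi_{yyy}$ is nonnegative, and

$$u_t+\tfrac12u_{yy}+\gamma\Phi_yu_y=-3\gamma\Phi_{yy}u\le0.$$

It does not vanish identically at any time, since $\Phi_{yy}$ is positive and integrable. The strong maximum principle gives $u>0$ for $y>0$, and Hopf's lemma gives $\Phi_{yyyy}(0,0)<0$.

Now $\Xi'(\tau)=\frac12[\chi(\tau)-\Phi_{yy}(\tau,0)]$, and each $\Phi_{yy}(\tau,\cdot)$ has a strict maximum at 0. By (6), $\Xi'<0$ for $\tau>0$. For $\tau<0$ we have $\Phi_{yy}(\tau,0)=\mathbb E\Phi_{yy}(0,B_{-\tau})<1$, so $\Xi'>0$. Finally, $\Xi''(0)=\Phi_{yyyy}(0,0)/4<0$. This proves (12).

Fix $t$, a number $s\in[-1,1]$ and $q\in[0,1]$, and put $\tau=t-q$. Let $g(r,y)$ be the expectation of $\psi(t,M_t)$ when $Y$ starts from $y$ at time $r\in[-1,t]$. By (K2), $g$ is a classical solution of

$$g_r+\tfrac12g_{yy}+\gamma\Phi_yg_y=0,$$

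with $g_r$ and $g_y$ bounded uniformly in $t\le\bar t$. Since $\Lambda$ is uniformly strongly convex in $m$ and $\psi$ is Lipschitz in $m$,

$$my-\Lambda(t,m)+s\psi(t,m)\le\Phi(t,y)+sg(t,y)+Cs^2.$$

Hence, for large $C$, the function $\Psi=\Phi+sg+Cs^2(1+t-r)$ satisfies the hypotheses of Lemma 1 on the shifted interval $[\tau,t]$, with $\zeta=\gamma$ and $W=\Lambda(t,\cdot)-s\psi(t,\cdot)$. Using $\int_\tau^t(r-\tau)\gamma\,dr+q\chi(t)=\int_\tau^t\chi$, we obtain

$$\mathbb E\max_{\|x\|^2=nq}\big[-\Delta(x,t)+s\langle\psi(t,x_i)\rangle\big]\le\Xi(\tau)-\Xi(0)+sg(\tau,0)+2Cs^2\le sg(0,0)+C's^2.$$

The last step uses (12) and $|g(\tau,0)-g(0,0)|\le C|\tau|$.

By Gaussian concentration, the same bound holds w.h.p. without the expectation, up to $\rho/2$, on any fixed finite grid of $(t,s,q)$. Scaling $x$ down to the next grid value of $q$ and using uniform continuity, we get, for all $t$, $s$ and $x$,

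$$sD\le\Delta(x,t)+\rho+C's^2,\qquad D=\langle\psi(t,x_i)\rangle-\mathbb E\psi(t,M_t).$$

Enlarge $C'$ so that $|D|\le2C'$, and take $s=D/(2C')$. □

The Hessians in (4) have the form $\mathrm{diag}(d)-A$, where $d$ depends on $A$. We therefore need estimates that are uniform in $d$, as in [13]. Let $A_I$ denote a principal submatrix.

**Lemma 3** *For all $R,\rho>0$ there is $\kappa_0>0$ such that w.h.p., for every index set $I$ and every $d\in[-R,R]^I$, the matrix $Q=\mathrm{diag}(d)-A_I$ has:*

*(i) at most $(\ell+\rho)n$ eigenvalues in any interval of length $\ell$;*

*(ii) at most $\rho n$ eigenvalues below $-\frac1n\sum_I1/d_i$, if all $d_i>0$;*

*(iii) at least $\kappa_0n$ eigenvalues below $\frac1n\sum_I(d_is_i^2-2s_i)+\rho$, for every $s\in[0,R]^I$ with $\sum_Is_i^2=n$.*

**Proof.** Let $\nu=\frac1n\sum_I\delta_{d_i}$ and $p=|I|/n$. Let $\hat\nu$ be $p$ times the free convolution of $\nu/p$ with the semicircle law of variance $p$. The measure $\hat\nu$ depends weakly continuously on $\nu$. By [3], its density is at most $1/\pi$, and the lowest point of its support is

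$$e(\nu)=\sup_{w<\min\operatorname{supp}\nu}\Big[w-\int\frac{\nu(da)}{a-w}\Big]. \tag{13}$$

Let $h$ be bounded and 1-Lipschitz. Pastur's theorem [18], applied along subsequences on which $\nu$ converges, shows that $\frac1n\mathbb E\operatorname{tr}h(Q)-\int h\,d\hat\nu\to0$ uniformly in $(I,d)$. The function $\frac1n\operatorname{tr}h(Q)$ is $(\sqrt2/n)$-Lipschitz in the underlying standard Gaussian variables. A fixed deviation from its mean thus has probability at most $2e^{-cn^2}$ (see [10]).

A grid of fixed mesh contains only $e^{O(n)}$ pairs $(I,d)$. Consequently, w.h.p. and for all $(I,d)$, the eigenvalue counting function of $Q$ divided by $n$ is uniformly as close as we wish to the distribution function of $\hat\nu$. This gives (i), and $w=0$ in (13) gives (ii).

For (iii), consider the measures $\pi$ on $[-R,R]\times[0,R]$ with mass at most 1 and $\int s^2d\pi=1$. They form a compact set. Let $\nu$ be the first marginal of $\pi$, and put $b=\int(as^2-2s)\,d\pi$. The inequality $(a-w)s^2+1/(a-w)\ge2s$ and (13) give $e(\nu)\le b$. So $\hat\nu((-\infty,b+\rho))$ is positive. It is also lower semicontinuous in $\pi$, and we take $2\kappa_0$ to be its minimum. □

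**Proof of Theorem 2.** Choose $\bar t$ with $1-\bar t\le\delta/2$ and $\Phi(\bar t,0)\le\delta/2$. We verify the assumptions of Theorem 1 for $X=T\cap[-1,1]^n$, $x^0=0$, an arbitrary $\rho>0$ and $h=\eta\le\rho$. Constants $C$ depend only on $\bar t$.

We have $\Delta(0,0)=0$, and $\Delta\ge-\rho$ by Lemma 2. So a) holds. Assumption (i) holds for small $\eta$, by (10) and uniform continuity.

We turn to (ii). By (6), $\Delta_t(0,0)=0$. Let $x$ be a local minimizer at time $t$. The segment from $x$ to 0 is feasible and $V$ has infinite slope at $\pm1$, so $x\in(-1,1)^n$. Write $\sigma_i=\sigma(t,x_i)$. The Hessian $\mathrm{diag}(\chi+1/\sigma_i)-A$ is positive semidefinite on the kernel of the constraint matrix. Hence it has at most $\eta n$ negative eigenvalues. We claim that, for small $\eta$,

$$\langle\sigma_i\rangle-\chi\le C\big(\langle\sigma_i^2\rangle-1\big)^2+\rho. \tag{14}$$

There are two cases.

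1) $\langle\sigma_i^2\rangle\le1/2$. Then (14) holds for large $C$, since $\sigma$ is bounded.

2) $\langle\sigma_i^2\rangle>1/2$. For a small $\theta>0$ put
$$I=\{i:\sigma_i\ge\theta\},\qquad a=\frac1n\sum_I\sigma_i,\qquad r^2=\frac1n\sum_I\sigma_i^2\ge\frac14.$$
Apply Lemma 3(iii), with error $\theta$, to $d_i=\chi+1/\sigma_i$ and $s_i=\sigma_i/r$. If $\eta<\kappa_0$, interlacing gives
$$0\le\chi+\frac a{r^2}-\frac{2a}r+\theta=\chi-a+a\Big(1-\frac1r\Big)^2+\theta.$$
Since $|a-\langle\sigma_i\rangle|\le\theta$ and $|r^2-\langle\sigma_i^2\rangle|\le\theta^2$, (14) follows for small $\theta$.

By (6) and Lemma 2, the square in (14) is at most $C[\Delta(x,t)+\rho]$. In view of (10), assumption (ii) is satisfied.

Thus (2) holds, and its right side $E=4\rho e^C$ can be made arbitrarily small. Let $q=\|x^K\|^2/n$. Lemma 2 with $\psi=m^2$ gives $(q-\bar t)^2\le CE$. By (7) and (10),

$$\frac{f(x^K)}n\le E-P(\bar t)-\tfrac12\chi(\bar t)q+\Phi(\bar t,0)\le-P^\star+E+\tfrac12|q-\bar t|+\frac\delta2.$$

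For small $\rho$, (K1) shows that $x^K$ is a $\delta$-solution. □

## 4 Necessity of the Penalty Function

We say that a set $\mathcal V$ of penalty functions *approaches* $V(t,\cdot)$ if it contains a sequence $v_j$ with the following property: for every $m\in(-1,1)$ there are $m_j\to m$ such that $v_j''(m_j)\to V_{mm}(t,m)$.

**Theorem 3** *Suppose that $\mathcal V$ does not approach $V(t^*,\cdot)$ for some $t^*\in(0,1)$. Then there is $\delta>0$ with the following property. For every $\eta>0$ and every fixed sequence $v_1,\dots,v_K\in\mathcal V$, w.h.p. there are an $\eta$-polyhedron and an $\eta$-run of strict local minimizers on it, none of which is a $\delta$-solution. Hence a reliable set approaches $V(t,\cdot)$ for every $t\in(0,1)$.*

We first construct a set that contains no $\delta$-solution, but on which the minimizers of the penalized objectives have few directions of negative curvature. A few linear inequalities will then turn these points into local minimizers.

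**Lemma 4** *For every $\kappa\in(0,1]$, w.h.p. every orthogonal projector $\Pi$ of rank $\alpha n\ge\kappa n$ satisfies*

$$\frac{\operatorname{tr}(A\Pi)}{\alpha n}\le2\langle s_i\rangle-\frac\alpha4,\qquad s_i=\sqrt{\Pi_{ii}/\alpha}.$$

**Proof.** Put $\rho=\kappa^2/40$ and

$$Q=\mathrm{diag}\Big(\frac1{s_i+\rho}\Big)-A+(\langle s_i\rangle+\rho)I.$$

By Lemma 3(i) and (ii), for each $\ell\ge0$ at most $(\ell+2\rho)n$ eigenvalues of $Q$ are $\le\ell$. So the $j$-th smallest is at least $j/n-2\rho$ when $j>2\rho n$. It is always at least $-3$. Summing the $\alpha n$ smallest eigenvalues, we get

$$\frac\alpha2-2\rho-\frac{6\rho}\alpha\le\frac{\operatorname{tr}(Q\Pi)}{\alpha n}\le2\langle s_i\rangle+\rho-\frac{\operatorname{tr}(A\Pi)}{\alpha n}.$$

It remains to note that $3\rho+6\rho/\alpha\le\alpha/4$. □

We call a variable *free* at $x$ if $|x_i|<1$.

**Proposition 1** *Under the hypothesis of Theorem 3 there are $c,\delta>0$ and a compact set $\Omega\subset[-1,1]^n$, depending on $A$ and star-shaped about $0\in\Omega$, such that for every $\kappa\in(0,c]$ the following hold w.h.p.:*

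*(i) $\Omega$ contains no $\delta$-solution.*

*(ii) Let $v\in\mathcal V$ and $\tau\in[0,c]$, and let $U$ be a subspace of codimension at most $\kappa n$. If $x$ minimizes*

$$G(x)=f(x)+\sum_iv(x_i)+\frac\tau2\|x\|^2$$

*on $\Omega\cap U$, then the Hessian of $G$ in the free variables has fewer than $5\kappa n$ negative eigenvalues at $x$.*

**Proof.** *Step 1: the set $\Omega$.* Let $0<c<(1-t^*)/2$ and $\beta=c^2/8$. Take $\Gamma\in C^1[0,1]$ equal to 0 on $[0,t^*]$ and to $4\beta$ on $[t^*+c,1]$, with $0\le\Gamma'\le c$. For $y\in[-1,1]^n$ and $q=\|y\|^2/n$, define

$$L(y)=\frac{f(y)}n+\langle\Lambda(q,y_i)\rangle+\Phi(0,0)-\tfrac12\int_0^qr\gamma(r)\,dr-\Gamma(q).$$

This function is continuous and bounded uniformly in $n$, and $L(0)=0$. By (10), $L(y)=\Delta(y,q)-\Gamma(q)$ for $q<1$. Put

$$\Theta(x)=\int_0^1\omega(L(\lambda x))\,\frac{d\lambda}\lambda,\qquad\omega(s)=[-\beta-s]_+^3.$$

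The integrand vanishes for $\lambda$ below a positive constant independent of $n$ and $x$. So $\Theta$ is continuous. A change of variable gives $\Theta(\lambda x)\le\Theta(x)$ for $\lambda\in[0,1]$.

Choose $\delta$ with $1-3\delta\ge t^*+c$ and $5\delta+\frac12\int_{1-3\delta}^1\gamma\le2\beta$, and set

$$\Omega=\{x\in[-1,1]^n:\Theta(x)\le\delta\beta^3/2\}.$$

Let $x$ be a $\delta$-solution and $\lambda\in[1-\delta,1]$. Then $\|\lambda x\|^2\ge(1-3\delta)n$, and by (K1) w.h.p. $f(\lambda x)/n\le-P^\star+5\delta$. Since $\Lambda\le0$, we get $L(\lambda x)\le-2\beta$. Hence $\Theta(x)\ge\delta\beta^3$, and (i) holds.

*Step 2: consequences of a failure of (ii).* Suppose that (ii) fails at $x$, with $n$ large in terms of $c$ and $\kappa$. For free $i$ put $d_i=v''(x_i)+\tau$, and let $I_-$ be the set of free $i$ with $d_i<-4$. We define a subspace $N_0$ on which the Hessian is negative definite, in one of two ways.

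1) If $|I_-|\ge2\kappa n$, then $N_0$ consists of all vectors supported on $I_-$.

2) Otherwise, $N_0$ consists of the vectors in the negative eigenspace that vanish on $I_-$.

In both cases $\dim N_0\ge2\kappa n$.

Let $u\perp x$ be a unit vector supported on the free variables. For $y=\lambda x$ write $q=\|y\|^2/n<1$ and $\sigma_i=\sigma(q,y_i)$. Replacing $x$ by $x+\varepsilon u$ increases $q$ by $\varepsilon^2\lambda^2/n$. By (8), uniformly in $\lambda$,

$$L(\lambda(x+\varepsilon u))=L(y)+\frac{\varepsilon\lambda}na(\lambda)^Tu+\frac{\varepsilon^2\lambda^2}{2n}u^TH(\lambda)u+o(\varepsilon^2),$$

where, on the free variables,

$$a(\lambda)_i=\Lambda_m(q,y_i)-(Ay)_i,\qquad H(\lambda)=\mathrm{diag}(1/\sigma_i)-A+\big(\langle\sigma_i\rangle-2\Gamma'(q)\big)I.$$

Let $N$ consist of the $u\in N_0\cap U$ that are orthogonal to $x$ and along which the first derivatives of $G$ and $\Theta$ vanish. Its dimension $\alpha n$ is at least $\dim N_0-\kappa n-3\ge\kappa n/2$. Let $\Pi$ be its projector, and define $s_i$ as in Lemma 4. Then $\langle s_i^2\rangle=1$.

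For a unit vector $u\in N$ and small $\varepsilon\ne0$ we have $G(x+\varepsilon u)<G(x)$, so $x+\varepsilon u\notin\Omega$. Therefore $\Theta(x)=\delta\beta^3/2$, and the second-order term of $\Theta$ along $u$ is nonnegative:

$$\int_0^1\Big[\omega'(L(\lambda x))\,u^TH(\lambda)u+\frac1n\,\omega''(L(\lambda x))\,(a(\lambda)^Tu)^2\Big]\lambda\,d\lambda\ge0.$$

By (9), $\int_0^1\|a(\lambda)\|^2d\lambda\le Cn$. Averaging over an orthonormal basis of $N$ and using $\omega'\le0$, we obtain

$$\int_0^1|\omega'(L(\lambda x))|\,\frac{\operatorname{tr}(H(\lambda)\Pi)}{\alpha n}\,\lambda\,d\lambda\le\frac C{\kappa n}.$$

Also $\int_0^1|\omega'(L(\lambda x))|\lambda\,d\lambda\ge\Theta(x)/C$, with $C$ depending only on $c$. So there is a $\lambda$ with $L(\lambda x)<0$ and $\operatorname{tr}(H(\lambda)\Pi)/(\alpha n)<\alpha/8$. For this $\lambda$, Lemma 4 gives

$$\Big\langle\frac{(s_i-\sigma_i)^2}{\sigma_i}\Big\rangle+\frac\alpha8<2\Gamma'(q).$$

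Terms with $\sigma_i=0$ have $s_i=0$ and are read as zero. We conclude that

$$t^*<q<t^*+c,\qquad\Delta(y,q)\le c^2/2,\qquad\alpha\le16c,\qquad\langle(s_i-\sigma_i)^2\rangle\le Cc, \tag{15}$$

where now $C$ depends only on $t^*$.

In case 1), $s$ is supported on $I_-$, and $|I_-|\le\alpha n+\kappa n+3\le18cn$. Since $\sigma$ is bounded for these $q$ and $\langle s_i^2\rangle=1$, this contradicts (15) for small $c$. So case 2) holds, and the Hessian has at most $\alpha n+3\kappa n+3\le20cn$ negative eigenvalues.

Put $D_i=d_i$ for free $i\notin I_-$, and $D_i=+\infty$ otherwise. Then $s_i=0$ wherever $D_i=\infty$, and we set $\infty\cdot0=0$. The Hessian is negative on $N$, so Lemma 4 gives

$$\langle D_is_i^2\rangle\le2\langle s_i\rangle. \tag{16}$$

*Step 3: passage to the limit.* Suppose that no $c$ has the property stated in (ii). Take $c_j\to0$, and $\kappa_j\le c_j$ for which the probability of failure does not tend to zero. We can then choose a large $n_j$ and a matrix for which (ii) fails, Step 2 applies, and the following hold for all integers $l\le j$:

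- Lemma 2 with $\bar t=(1+t^*)/2$, $\psi=m^l$ and $\rho=1/j$;
- Lemma 3 with $R=l$ and $\rho=1/l$.

Along a subsequence, the empirical law of $(y_i,D_i,s_i)$ converges to that of a triple $(M,D,S)$ with values in $[-1,1]\times[-4,\infty]\times[0,\infty)$. By (15) and Lemma 2, $M$ has the law of $M_{t^*}$. By (15), $S=\sigma(t^*,M)>0$. Thus $\mathbb ES^2=1$ and $\mathbb ES=\chi$, where $\chi=\chi(t^*)$.

The function $(D+4)S^2$ is nonnegative and lower semicontinuous. Hence (16) gives

$$\mathbb E[DS^2]\le2\chi. \tag{17}$$

In particular, $D<\infty$ almost surely.

Define $\mathcal J(Z)=\mathbb E[DZ^2]-2\,\mathbb EZ\,(\mathbb EZ^2)^{1/2}$. Let $h\ge0$ be continuous with compact support in $[-1,1]\times[-4,\infty)$. The proportion of negative eigenvalues tends to zero. So Lemma 3(iii), applied to the normalized vector $h(y_i,D_i)$ on its support, gives $\mathcal J(h(M,D))\ge0$.

By truncation in $D$ and dominated convergence, this inequality extends to $S+\varepsilon h(M,D)$ for $\varepsilon\ge0$. On the other hand, $\mathcal J(S)\le0$ by (17). Differentiating at $\varepsilon=0$, we find

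$$\mathbb E\big[h(M,D)\,(DS-1-\chi S)\big]\ge0.$$

Since $h$ is arbitrary, $DS-1-\chi S\ge0$ almost surely. But (17) says that $\mathbb E[S(DS-1-\chi S)]\le0$. Therefore

$$D=\chi+1/S=V_{mm}(t^*,M)\quad\text{almost surely.}$$

By (K2), the support of $M$ is $[-1,1]$. Since $|y_i|\le\lambda_j$, it follows that $\lambda_j\to1$. Moreover, each point $(m,V_{mm}(t^*,m))$ with $|m|<1$ is a limit of points $(y_i,D_i)$. As $x_i=y_i/\lambda_j$ and $\tau_j\to0$, it is also a limit of points $(x_i,v_j''(x_i))$. So $\mathcal V$ approaches $V(t^*,\cdot)$, a contradiction. □

**Proof of Theorem 3.** Take $c,\delta,\Omega$ from Proposition 1. We choose further constants, all independent of $n$, in this order.

- First, $0<\tau\le\min\{c,\eta/(20K)\}$, such that $v_k''(0)<2-3\tau$ whenever $v_k''(0)<2$.
- Next, $0<\kappa\le\tau$, such that w.h.p. $A$ has at least $6\kappa n$ eigenvalues above $2-\tau$. This is possible by the semicircle law.
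- Then a small $\theta>0$, a much smaller $\theta'>0$, and a large integer $J$.

Let $U_0$ be the span of the eigenvectors of $A$ with eigenvalue below 2. Its codimension is $o(n)$ w.h.p. Put $G_k=F_k+\frac\tau2\|\cdot\|^2$.

*Step 1: candidates.* We proceed in rounds. In each round, for $k=1,\dots,K$, choose a minimizer of $G_k$ among the points of $\Omega\cap U_0$ orthogonal to all points chosen before.

The $K$ minimum values are $O(n)$ in absolute value and do not decrease from round to round. So there is a round $a$, bounded independently of $n$, such that none of them increases by more than $\tau n$ between rounds $a$ and $a+J$. The points of rounds $a+1,\dots,a+J$ are the *candidates*, $J$ for each $k$. Proposition 1(ii) applies to them for large $n$. They are feasible in round $a$, and therefore

$$G_k(x)\le G_k(x')+\tau n \tag{18}$$

whenever $x$ is a candidate for $k$, and $x'$ is 0 or any candidate.

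*Step 2: adjustment.* We replace each candidate $x$ for $k$ by a multiple $\hat x\in\Omega\cap U_0$. There are two cases.

1) $\|x\|^2<\theta n$. Put $\hat x=0$. We claim that $v_k''(0)\ge2$. Otherwise, for small $\theta$, all but $\kappa n$ variables are free and have $v_k''(x_i)+\tau<2-\tau$. The Hessian of $G_k$ then has at least $5\kappa n$ negative eigenvalues, contrary to Proposition 1. Since $v_k$ is even, 0 is thus a strict local minimizer of $F_k$ on $U_0$.

2) $\|x\|^2\ge\theta n$. Put $\hat x=x$ if $v_k''$ is bounded, and $\hat x=(1-\theta')x$ otherwise. Then $F_k$ is $C^2$ near $\hat x$ in the cube. Its gradient $w=\nabla F_k(\hat x)$ satisfies $\|w\|\le C_1\sqrt n$, with $C_1$ independent of $n$ and $J$.

We need two properties of case 2). First, since $\Omega$ is star-shaped, $\lambda\mapsto G_k(\lambda x)$ attains its minimum on $[0,1]$ at 1. Its second derivative is at least $-Cn$, so its first derivative is at most $Cn(1-\lambda)$. For small $\theta'$ this gives

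$$w^T\hat x\le C\theta'n-\tau\|\hat x\|^2\le-\tau\theta n/2. \tag{19}$$

Second, there is a subspace $N$ of the free variables, with $\dim N\le9\tau n$, such that the Hessian of $F_k$ at $\hat x$ is positive definite on the free directions orthogonal to $N$.

To see this, take $R\ge4+9/\tau$ with $v_k''\ge-R$, and also $v_k''\le R$ if $v_k''$ is bounded. Let $I$ be the set of free indices with $v_k''(\hat x_i)\le R$. For small $\theta'$, each $i\in I$ is free at $x$, and $|v_k''(\hat x_i)-v_k''(x_i)|\le\tau$. By Proposition 1, the block of the Hessian on $I$ has fewer than $5\kappa n$ eigenvalues below $-2\tau$. By Lemma 3(i), it has at most $4\tau n$ eigenvalues in $[-2\tau,\tau]$. Let $N$ be spanned by the eigenvectors of these two groups.

On the complement of $N$, this block exceeds $\tau$. The block of the remaining free variables is at least $R-3$, and the off-diagonal block has norm at most 3. Since $(R-3)\tau>9$, the assertion follows.

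*Step 3: the run.* For each $k$ choose one adjusted candidate $x^k$, uniformly and independently. Put $x^0=0$. For small $\theta$ and $\theta'$, adjusting a candidate changes each of $F_1,\dots,F_K$ by at most $\tau n$. So (18) gives

$$F_k(x^k)\le F_k(x^{k-1})+4\tau n,$$

and the total increase is at most $\eta n$.

When $x^k\ne0$, let $w_k$ and $N_k$ be its gradient and subspace from Step 2. The adjusted candidates are mutually orthogonal. Hence Bessel's inequality bounds the mean of $(w_k^Tx^j)^2$ by $C_1^2n^2/J$ for $j\ne k$. For large $J$, some choice has $|w_k^Tx^j|\le\tau\theta n/4$ for all these pairs. By (19),

$$w_k^T(x^j-x^k)>0,\qquad 0\le j\le K,\quad j\ne k. \tag{20}$$

*Step 4: the polyhedron.* For $x^k\ne0$, let $\mathcal B_k$ consist of an orthonormal basis of $N_k$ and one more vector. This vector equals $x^k$ on the non-free variables and 0 on the free ones. Define $T$ as the set of $x\in U_0$ such that

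$$w_k^T(x-x^k)\ge\mu\,|b^T(x-x^k)|\qquad\text{for all }b\in\mathcal B_k\text{ and all }k\text{ with }x^k\ne0.$$

By (20), $T$ contains $x^0,\dots,x^K$ if $\mu>0$ is small. It is defined by at most $2K(9\tau n+1)+o(n)\le\eta n$ inequalities.

It remains to check local minimality when $x^k\ne0$. For a feasible point $x^k+u$, write $u=u'+u''$, where $u'$ is the projection on the free directions orthogonal to $N_k$. The non-free variables can only move inwards, so $\|u''\|\le\sum_{b\in\mathcal B_k}|b^Tu|$. Hence, for some $\mu'>0$,

$$F_k(x^k+u)-F_k(x^k)\ge\mu'\|u''\|+\mu'\|u'\|^2-O(\|u''\|\,\|u\|)-o(\|u\|^2).$$

This is positive for small $u\ne0$. Thus $x^0,\dots,x^K$ is an $\eta$-run of strict local minimizers. It lies in $\Omega$, which contains no $\delta$-solution. □

Theorems 2 and 3 together give the characterization.

**Proposition 2** *Let $\mathcal V$ be a set of penalty functions whose second derivatives form a compact set for locally uniform convergence on $(-1,1)$. Then $\mathcal V$ is reliable if and only if it contains $V(t,\cdot)$, up to an additive constant, for every $t\in(0,1)$.*

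*Moreover, none of the following sets is reliable:*

*(i) all concave penalty functions, which include the terms (19)–(24) of [15] after rescaling $[0,1]$ to $[-1,1]$;*

*(ii) the functions $am^2+a'b(m)$ with $a\in R$ and $a'\ge0$, where $b(m)=m^4$ or $b(m)=(1+m)\log(1+m)+(1-m)\log(1-m)$;*

*(iii) the nonnegative multiples of any one penalty function $b$.*

**Proof.** Sufficiency is Theorem 2. For necessity, Theorem 3 and compactness give $v\in\mathcal V$ with $v''=V_{mm}(t,\cdot)$. Both functions are even, so they differ by a constant.

Statement (i) follows from Theorem 3, since $V_{mm}>0$.

In (ii), approaching $V(t,\cdot)$ at $m=0$ and $m=1/2$ forces the coefficients to converge. Hence $V_m(t,m)=2am+a'b'(m)$. As $m\to1$, the right side is either bounded or of order $\log\frac1{1-m}$. Both are impossible, because $V_m$ is unbounded and (9) holds.

In (iii), reliability would give in the same way $V(t,m)-V(t,1)=a(t)w(m)$ for all $t\in(0,1)$, where $w=b-b(1)$. By (8), $\sigma=2\dot aw$, and so

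$$w''=\frac\chi a+\frac1{2a\dot a\,w}.$$

The functions 1 and $1/w$ are linearly independent, so $\chi/a$ and $a\dot a$ are constant. Then $\chi\dot\chi=-\chi\gamma$ is constant. Since $\gamma(0)=0$ and $\chi>0$, we get $\gamma\equiv0$, contrary to (K3). □

**Remark** The compactness hypothesis holds for the family $V(t,\cdot)$ once its two limiting members are added. Indeed, $\Lambda_{mm}$ increases with $|m|$, so $\Lambda_{mm}(t,m)\le2\Phi(t,0)/(1-|m|)^2$. Thus $V_{mm}(t,\cdot)$ tends to a constant, locally uniformly, as $t\to1$.

**Remark II** Theorem 2 does not need exact local minimizers. Its proof applies to any points $x^k\in T\cap(-1,1)^n$ that satisfy the descent condition and at which the Hessian has at most $\eta n$ eigenvalues below $-\eta$. The only change is a term $\eta$ in case 2) of the proof of (14).

**Remark III** In Theorem 2 the final point lies in $T$, but its rounding need not. When $T=R^n$, the rounding is a nearly optimal solution of (3). In Theorem 3 the constraints and the local minimizers are chosen in the worst case. The theorem does not show that a particular solver fails with a classical penalty, and we do not know whether it remains true for $T=R^n$.
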